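# Powell's Convergence Theorem Fails for the Multiobjective BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Powell proved in 1976 that the BFGS method with a Wolfe line search minimizes every smooth convex function with bounded level sets. We show that this theorem is false for two objectives. We construct two coercive, strictly convex $C^\infty$ functions on $\mathbb R^2$ on which the multiobjective BFGS method converges to a point that is not Pareto stationary. Every step is at once the Armijo backtracking step, a strong Wolfe step and an exact line search step. The self-scaling and Huang BFGS methods fail in the same way. With Armijo or Wolfe steps, failure can occur even when every positive weighted sum of the objectives is strongly convex. For composite problems we then prove that one strongly convex smooth part restores convergence, with no assumption on the matrices. We also give a damped update that has an $O(1/k)$ rate on convex problems and keeps superlinear convergence.

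## 1 Introduction

This paper is concerned with the composite multiobjective optimization problem (CMOP)

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad f_i=g_i+h_i,\tag{1}$$

in which $g_i,h_i:\mathbb R^n\to\mathbb R$ are convex and $g_i$ is continuously differentiable.

Descent methods solve (1) without choosing weights for the objectives in advance. They include steepest descent [5], Newton's method [4] and the proximal gradient method [23]. The standard quasi-Newton method [13, 17, 22] keeps one BFGS matrix $B_i^k$ for each objective and minimizes the largest of the resulting models. Peng and Yao [16] extended it to (CMOP), and also proposed using the self-scaling and Huang updates. Their convergence theorem assumes that every $g_i$ is strongly convex and that $B_i^k\succeq\sigma I$ for all $i,k$ and some $\sigma>0$.

Neither assumption is needed for one smooth objective. If $f$ is convex and $C^2$ with a bounded initial level set, then BFGS with a Wolfe line search satisfies $f(x^k)\to\min f$. This is Powell's theorem [18], and Ding, Jin, Yang and Zhou [3] recently proved the rate $O(1/k)$. For several smooth objectives, Prudente and Souza [20] removed the assumption on the matrices when all objectives are strongly convex. Other results change the method, by regularizing the subproblem [15] or the update [21]. To our knowledge, it was not known whether the unmodified method converges on smooth convex problems.

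The main purpose of this paper is to show that it does not. Our results are as follows.

1. The BFGS, self-scaling BFGS and Huang BFGS methods can converge to a nonstationary point when $m=n=2$ and $h_1=h_2=0$ (Theorem 4.1). The objectives are $C^\infty$, and their Hessians are bounded and positive definite except at one point. The Armijo, Wolfe and exact line searches are all covered.
2. The BFGS method of [16] converges if just one $g_i$ is strongly convex, or if all $g_i$ are quadratic (Theorem 5.1). By Theorem 4.1, it is not enough that $\sum_i g_i$ be strongly convex, or that the $g_i$ be close to quadratics.
3. A damped update gives the rate $O(1/k)$ on convex problems, a linear rate on strongly convex ones, and superlinear convergence under the usual assumptions (Theorem 5.2).

The classical counterexamples for scalar BFGS [2, 12] are necessarily nonconvex. From them we take the general plan of prescribing the iterates first and the function afterwards. Recent counterexamples for other methods concern DFP [9] and vector conjugate gradient methods [11]. The mechanism here is different, since it needs two objectives that take turns in limiting the step.

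Section 2 collects notation and known facts. Section 3 states the algorithms and their basic estimates. Section 4 contains the counterexample, Section 5 the convergence theorems, and Section 6 some closing comments.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are componentwise.

**Definition 2.1** A point $x$ is *Pareto optimal* if no $z$ satisfies $F(z)\le F(x)$ and $F(z)\ne F(x)$. It is *weakly Pareto optimal* if no $z$ satisfies $F(z)<F(x)$. It is *Pareto stationary* if $\max_i f_i'(x;d)\ge0$ for every $d$.

For convex objectives the last two notions coincide, and for strictly convex objectives all three do [4]. Sections 3 and 5 use the following standing assumption, which our counterexample also satisfies.

**Condition 2.1** Each $\nabla g_i$ is $L$-Lipschitz, and $\Omega=\{x:F(x)\le F(x^0)\}$ has diameter at most $R$.

We measure progress by the merit function used in [23],
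$$u(x)=\sup_z\min_i\,[f_i(x)-f_i(z)].$$
It is nonnegative and lower semicontinuous, and it vanishes exactly at the weakly Pareto optimal points. For $x\in\Omega$ the supremum may be restricted to $z\in\Omega$, so it is finite.

**Lemma 2.1** (i) [1] Let $B\succ0$, $s^Ty>0$ and $\gamma>0$, and put
$$B^+=\gamma\Big(B-\frac{Bss^TB}{s^TBs}\Big)+\frac{yy^T}{s^Ty},\tag{2}$$
which is the BFGS update of $\gamma B$. Then $B^+\succ0$, $B^+s=y$, and
$$\det B^+=\gamma^{n-1}\frac{s^Ty}{s^TBs}\det B,\qquad \operatorname{tr}B^+=\gamma\Big(\operatorname{tr}B-\frac{\|Bs\|^2}{s^TBs}\Big)+\frac{\|y\|^2}{s^Ty}.$$

(ii) [14, Theorem 2.1.5] If $g$ is convex, $\nabla g$ is $L$-Lipschitz and $y=\nabla g(x+s)-\nabla g(x)$, then $\|y\|^2\le L\,s^Ty$.

## 3 Quasi-Newton methods for (CMOP)

Given $x^k$ and matrices $B_i^k\succ0$, define the models
$$\theta_i^k(d)=\nabla g_i(x^k)^Td+\tfrac12d^TB_i^kd+h_i(x^k+d)-h_i(x^k).$$
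Let $d^k$ be the unique solution, and $\alpha_k\le0$ the optimal value, of
$$\min_d\max_i\theta_i^k(d).\tag{3}$$

**Algorithm 3.1** [16]

*Step 1.* Choose $\rho,\zeta\in(0,1)$, $x^0\in\mathbb R^n$ and $B_i^0\succ0$. Set $k=0$.

*Step 2.* Solve (3). Stop if $d^k=0$.

*Step 3.* Let $\lambda_k$ be the largest $\lambda\in\{1,\zeta,\zeta^2,\dots\}$ satisfying the Armijo condition
$$f_i(x^k+\lambda d^k)\le f_i(x^k)+\rho\lambda\alpha_k,\qquad i=1,\dots,m.\tag{4}$$
Set $x^{k+1}=x^k+\lambda_kd^k$.

*Step 4.* Put $s^k=x^{k+1}-x^k$ and $y_i^k=\nabla g_i(x^{k+1})-\nabla g_i(x^k)$. Obtain $B_i^{k+1}$ from $(B_i^k,s^k,y_i^k)$ by (2).

*Step 5.* Increase $k$ by one and return to Step 2.

There are three versions of Step 4 (see [15]):

- The *BFGS update* takes $\gamma=1$.
- The *self-scaling update* takes $\gamma=(s^k)^Ty_i^k/(s^k)^TB_i^ks^k$.
- The *Huang update* takes $\gamma=1$ and multiplies $y_i^k$ by $1+6M_k(g_i)/(s^k)^Ty_i^k$.

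Here $M_k$ is the error of the trapezoidal rule,
$$M_k(g)=\tfrac12[\nabla g(x^k)+\nabla g(x^{k+1})]^Ts^k-[g(x^{k+1})-g(x^k)].\tag{5}$$

**Remark 3.1** When all $h_i$ vanish, other line searches are in use. Put $\mathcal D(x,d)=\max_i\nabla g_i(x)^Td$. The *strong Wolfe conditions* [10] are
$$g_i(x+\lambda d)\le g_i(x)+\sigma_1\lambda\mathcal D(x,d)\ \text{ for all }i,\qquad|\mathcal D(x+\lambda d,d)|\le\sigma_2|\mathcal D(x,d)|.\tag{6}$$
They imply the Wolfe conditions of [20, 21]. We call a step *exact* if it satisfies $\mathcal D(x+\lambda d,d)=0$ and also minimizes $\lambda\mapsto\max_i[g_i(x+\lambda d)-g_i(x)]$.

The next algorithm is our modification. It measures curvature at the last rejected trial point, when there is one, and it damps the update.

**Algorithm 3.2** Put $\vartheta=1-\frac1{2m}$, and replace Step 4 of Algorithm 3.1 by the following.

*Step 4′.* Put $\bar\lambda_k=\min\{1,\lambda_k/\zeta\}$, $s^k=\bar\lambda_kd^k$ and $y_i^k=\nabla g_i(x^k+s^k)-\nabla g_i(x^k)$. Apply the BFGS update with $y_i^k$ replaced by
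$$\tilde y_i^k=\begin{cases}y_i^k&\text{if }(s^k)^Ty_i^k\ge\vartheta\,(s^k)^TB_i^ks^k,\\(1-\vartheta)y_i^k+\vartheta B_i^ks^k&\text{otherwise.}\end{cases}$$

**Remark 3.2** Damping is due to Powell [19]. Griewank [6] used a damping that is eventually inactive to obtain global convergence of partitioned BFGS. Algorithm 3.2 needs no problem constants and at most one extra evaluation of each gradient per iteration.

For both algorithms write
$$u_k=u(x^k),\qquad b_k=\sum_{i=1}^m\frac{\|B_i^kd^k\|^2}{(d^k)^TB_i^kd^k},\qquad\Delta_i^k(s)=g_i(x^k+s)-g_i(x^k)-\nabla g_i(x^k)^Ts.$$

**Lemma 3.1** If $d^k=0$, then $u_k=0$. Otherwise the following statements hold.

(i) $|\alpha_k|\ge\frac12\min_i(d^k)^TB_i^kd^k$ and $|\alpha_k|\ge u_k^2/(2u_0+8R^2b_k)$.

(ii) If every $g_i$ is $\mu$-strongly convex, then $|\alpha_k|\ge u_k/(1+b_k/\mu)$.

(iii) For $0<\lambda\le1$ and every $i$,
$$f_i(x^k+\lambda d^k)-f_i(x^k)\le\lambda\alpha_k-\tfrac\lambda2(d^k)^TB_i^kd^k+\Delta_i^k(\lambda d^k).\tag{7}$$

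(iv) Step 3 terminates, and $u_{k+1}\le u_k-\rho\lambda_k|\alpha_k|$.

**Proof.** We drop the index $k$. Optimality in (3) gives weights $w_i\ge0$ with sum one such that
$$\sum_iw_i\theta_i(d)=\alpha,\qquad-\nabla g_w(x)-B_wd\in\partial h_w(x+d),\tag{8}$$
where the subscript $w$ denotes a weighted sum. Let $\mu\ge0$ be a common modulus of convexity of the $g_i$. Adding the gradient inequality for $g_w$ at $x$ and the subgradient inequality for $h_w$ at $x+d$ gives, for every $z$,
$$f_w(z)-f_w(x)\ge\alpha+\tfrac12d^TB_wd-(B_wd)^T(z-x)+\tfrac\mu2\|z-x\|^2.\tag{9}$$
If $d=0$, then $x$ minimizes $f_w$, so $u(x)=0$.

Otherwise, taking $z=x$ gives $|\alpha|\ge\frac12d^TB_wd$. Hence
$$\|B_wd\|^2\le\sum_iw_i\|B_id\|^2\le2b|\alpha|.$$
Now (9) yields $u(x)\le|\alpha|+R\sqrt{2b|\alpha|}$. One of these two terms is at least $u(x)/2$, and $u(x)\le u_0$ because $x\in\Omega$. This proves (i). If $\mu>0$, minimizing the right side of (9) over $z$ gives $u(x)\le|\alpha|+\|B_wd\|^2/(2\mu)$, which proves (ii).

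Statement (iii) follows from $\theta_i(d)\le\alpha$ and $h_i(x+\lambda d)-h_i(x)\le\lambda[h_i(x+d)-h_i(x)]$. Since $\Delta_i(s)\le\frac L2\|s\|^2$, it shows that (4) holds for small $\lambda$. The inequality in (iv) follows from (4) and the definition of $u$. ∎

The arithmetic–geometric mean inequality shows that positive numbers $X_l,Y_l$ satisfy
$$\sum_{l<k}\frac{X_l}{Y_l}\ge k\,\frac{(\prod_{l<k}X_l)^{1/k}}{\frac1k\sum_{l<k}Y_l}.\tag{10}$$
We use this in the manner of the scalar analyses [3, 8].

**Lemma 3.2** Suppose that the sequence $\{x^k\}$ is infinite. Put $\Lambda_k=(\prod_{l<k}\lambda_l)^{1/k}$ and $\bar b_k=\frac1k\sum_{l<k}b_l$. Then
$$u_k\le\frac{2u_0+8R^2\bar b_k}{\rho\Lambda_kk}.$$
If every $g_i$ is $\mu$-strongly convex, then also $u_k\le u_0\exp\big(-\rho\Lambda_kk/(1+\bar b_k/\mu)\big)$.

**Proof.** By Lemma 3.1, all $u_l$ are positive and
$$\frac1{u_{l+1}}-\frac1{u_l}\ge\frac{u_l-u_{l+1}}{u_l^2}\ge\frac{\rho\lambda_l}{2u_0+8R^2b_l}.$$
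In the strongly convex case, $\ln(u_l/u_{l+1})\ge\rho\lambda_l/(1+b_l/\mu)$. Sum over $l<k$ and apply (10). ∎

## 4 Nonconvergence analysis

In this section $m=n=2$ and $h_1=h_2=0$. Fix $\rho,\zeta,\sigma_2\in(0,1)$, $\sigma_1\in(0,\frac12]$ and an integer $N\ge2$. We construct two examples at once, indexed by $\kappa\in\{0,1\}$. When $\kappa=1$ we assume $\zeta\le\frac12$. The objectives have the form
$$g_1(x)=-x_2+\tfrac\kappa2x_1^2+P_1(x),\qquad g_2(x)=-x_1+\tfrac\kappa2x_2^2+P_2(x),\tag{11}$$
where $P_1$ and $P_2$ are small convex functions.

The iterates climb a staircase towards the origin. Each step is almost tangent to a level curve of one objective, and that objective limits the step length. Its matrix therefore gains curvature, as in Powell's proof. Along the next step, however, the same objective is almost affine, and the update erases what was gained. The line search allows this, because the other objective now limits the step.

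**Scales.** Let $r$ be a positive integer power of $\zeta$, so small that
$$r^2<\min\{\rho/2,\sigma_2\},\qquad\frac1{1-r^2}+4r<\frac1\zeta.\tag{12}$$
For $k\ge1$ put
$$\ell_k=r^k,\qquad\epsilon_k=r^{k^2},\qquad D_k=\epsilon_k^{-4},\qquad\tau_k=(1-\kappa)\epsilon_{k+2}.$$
We number the iterations from a large integer $K$ instead of from $0$.

The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in all indices $\ge K$. We write $X\lesssim Y$, or $Y\gtrsim X$, if $|X|\le C^kY$ with $C$ independent of $k$ and $K$. We write $X\approx Y$ if $X\lesssim Y$ and $Y\lesssim X$. Thus $\ell_k\approx1$ and $\epsilon_{k\pm1}\approx\epsilon_k$. Moreover, $X\lesssim\epsilon_k^{p}Y$ with a fixed $p>0$ implies $X=o(Y)$.

**The staircase.** Put $(i_k,j_k)=(1,2)$ for odd $k$ and $(i_k,j_k)=(2,1)$ for even $k$. Objective $i_k$ will limit step $k$, and objective $j_k$ will be almost affine along it.

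Starting from any basis $e_1,e_2$ of $\mathbb R^2$, define
$$e_{k+2}=e_k+\tau_ke_{k+1}.\tag{13}$$
Since $\sum\tau_k<\infty$, the odd and even subsequences converge. Also $|\det(e_k,e_{k+1})|$ is constant. After a linear map we may therefore assume that $e_k\to(1,0)^T$ along odd $k$, that $e_k\to(0,1)^T$ along even $k$, and that $|\det(e_k,e_{k+1})|=1$. If $\kappa=1$, the $e_k$ are exactly these unit vectors. Put
$$x^k=-\sum_{l\ge k}\ell_le_l,\qquad s^k=x^{k+1}-x^k=\ell_ke_k.$$
Then $x^k\to0$.

For a vector $G$ write $[G]_k=(G^Te_k,G^Te_{k+1})$. For a symmetric matrix $B$, let $[B]_k$ be the matrix of its quadratic form in the basis $(e_k,e_{k+1})$. Then $\det[B]_k=\det B$.

We first choose vectors $G_1^k,G_2^k$ that will become the gradients at $x^k$. With $y_i^k=G_i^{k+1}-G_i^k$, we describe them by
$$[G_{i_k}^k]_k=-(c_k,\bar p_k),\qquad[G_{j_k}^k]_k=-(p_k,\bar c_k),$$
$$[y_{i_k}^k]_k=\ell_k(a_k,t_k),\qquad[y_{j_k}^k]_k=\ell_k(\eta_k,v_k).$$
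Since $i_{k+1}=j_k$, relation (13) gives
$$\begin{aligned}c_{k+1}&=\bar c_k-\ell_kv_k,&\bar c_{k+1}&=c_k-\ell_ka_k+\tau_kp_{k+1},\\p_{k+1}&=\bar p_k-\ell_kt_k,&\bar p_{k+1}&=p_k-\ell_k\eta_k+\tau_kc_{k+1}.\end{aligned}\tag{14}$$

**Lemma 4.1** Consider either the BFGS or the self-scaling update. For large $K$, there are vectors $G_1^k,G_2^k$ $(k\ge K)$ and a matrix $B_1^K=B_2^K\succ0$ such that the following statements hold for all $k\ge K$.

(i) $p_k=1+o(1)$ and $\bar p_k=1+o(1)$.

(ii) If $\kappa=0$, then $a_k=c_k/\ell_k$ and $\epsilon_k/2\le c_k\le2\epsilon_k$. If $\kappa=1$, then $a_k=1+\epsilon_k$ and $c_k=(1+o(1))\ell_k/(1-r^2)$.

(iii) $t_k\lesssim\epsilon_k^2$, $v_k=\epsilon_k^{12}$ and $\epsilon_k^{20}\lesssim\eta_k\lesssim\epsilon_k^{19}$.

(iv) With the gradients $G_i^k$ and the matrices $B_i^k$ produced by the update, problem (3) has the solution $d^k=D_ke_k$ and the value $\alpha_k=-(\frac12+o(1))c_kD_k$.

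**Proof.** We always take $a_k$ and $v_k$ as in (ii) and (iii). It remains to choose the initial data and the numbers $t_k,\eta_k$.

*Initial data.* If $\kappa=0$, put $\hat c_k=\epsilon_k$. If $\kappa=1$, put
$$\hat c_k=\sum_{l\ge0}\big(\ell_{k+2l}a_{k+2l}+\ell_{k+2l+1}v_{k+2l+1}\big)=(1+o(1))\frac{\ell_k}{1-r^2}.$$
Take $p_K=\bar p_K=1$, $c_K=\hat c_K$ and $\bar c_K=\hat c_{K+1}+\ell_Kv_K$. By (14), $c_{K+1}=\hat c_{K+1}$ and
$$c_{k+2}=c_k-\ell_ka_k+\tau_kp_{k+1}-\ell_{k+1}v_{k+1}.$$
For $\kappa=1$ this gives $c_k=\hat c_k$ for all $k$. For $\kappa=0$ it gives $c_{k+2}=\epsilon_{k+2}p_{k+1}-\ell_{k+1}v_{k+1}$. Hence, as long as $p_K,\dots,p_k\in[0.9,1.1]$, statement (ii) holds up to the index $k+1$. In both cases
$$\epsilon_k\lesssim c_k\approx c_{k+1}\approx a_k\lesssim1,\qquad0\le c_k-\ell_ka_k\le c_k=o(1).\tag{15}$$

Define the common initial matrix $B^K=B_1^K=B_2^K$ by
$$[B^K]_K=\begin{pmatrix}c_K/D_K&1/D_K\\1/D_K&1/(c_KD_K)+\epsilon_K^{22}\end{pmatrix}.$$
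Then $B^K(D_Ke_K)=-G_{i_K}^K$. So $D_Ke_K$ minimizes the model of objective $i_K$, with value $-c_KD_K/2$. The other model has the smaller value $D_K(-1+c_K/2)$ there. This proves (iv) for $k=K$.

*Induction hypothesis.* We maintain the inequalities
$$\begin{gathered}|p_k-1|,\ |\bar p_k-1|\le\sum_{K\le l<k}\epsilon_l,\qquad e_k^TB_1^ke_k,\ e_k^TB_2^ke_k\ge\frac{c_k}{2D_k},\\\det B_{i_k}^k\le\epsilon_k^{22},\qquad\det B_{j_k}^k\le\epsilon_k^{11}.\end{gathered}\tag{16}$$
They hold at $K$. They contain no unspecified constants, so the constants in the estimates below do not accumulate.

Assume (16) up to the index $k$. Write $i=i_k$, $j=j_k$, $D=D_{k+1}$ and $c=c_{k+1}$, and omit the index $k$ from $\epsilon,\ell,a,t,\eta,v$. For a parameter $z\in[\frac12,1]$, set
$$\eta=\frac{Dv^2}{zc}.$$
By (15), $\epsilon^{20}\lesssim\eta\lesssim\epsilon^{19}$.

*The updated matrices.* Put $q_i=e_k^TB_i^ke_k$ and $q_j=e_k^TB_j^ke_k$. Both are $\gtrsim\epsilon^5$. For any $t$, the secant equation and the determinant formula in Lemma 2.1 give
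$$[B_i^{k+1}]_k=\begin{pmatrix}a&t\\t&t^2/a+\delta_i\end{pmatrix},\qquad[B_j^{k+1}]_k=\begin{pmatrix}\eta&v\\v&v^2/\eta+\delta_j\end{pmatrix},$$
where $\delta_i=\gamma_i\det B_i^k/q_i$ and $\delta_j=\gamma_j\det B_j^k/q_j$. For BFGS, $\gamma_i=\gamma_j=1$. For self-scaling, $\gamma_i=a/q_i\lesssim\epsilon^{-5}$ and $\gamma_j=\eta/q_j\le1$. In both cases $\delta_i,\delta_j$ are positive, independent of $t$ and continuous in $z$, and
$$\delta_i\lesssim\epsilon^{12},\qquad\delta_j\lesssim\epsilon^6.\tag{17}$$
Put
$$Q_i=D(t^2/a+\delta_i),\qquad Q_j=D(v^2/\eta+\delta_j)=zc+D\delta_j.$$
Note that $D\delta_j\lesssim\epsilon^2$, so $D\delta_j=o(c)$.

*Equal model values.* At $De_{k+1}$, the two new models have the values $D(-p_{k+1}+Q_i/2)$ and $D(-c+Q_j/2)$. By (14), these are equal exactly when
$$Dt^2/a+2\ell t=2\bar p_k-2c+Q_j-D\delta_i.$$
The right side is $2+o(1)$. Let $t$ be the unique positive root, which is continuous in $z$. Then $t\le\sqrt{3a/D}\lesssim\epsilon^2$, and so
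$$t=(1+o(1))\sqrt{2a/D},\qquad Dt\gtrsim\epsilon^{-3/2},\qquad Q_i=2+o(1).$$

*Opposite model gradients.* At $De_{k+1}$ we have $[\nabla\theta_i^{k+1}]_k=(X_1,X_2)$ and $[\nabla\theta_j^{k+1}]_k=-(X_3,X_4)$, where
$$\begin{aligned}X_1&=Dt-c_k+\ell a\gtrsim\epsilon^{-3/2},&X_2&=Q_i-p_{k+1}=1+o(1),\\X_3&=p_k-\ell\eta-Dv=1+o(1),&X_4&=c-Q_j.\end{aligned}$$
Consider $X_1X_4-X_2X_3$ as a continuous function of $z$. At $z=1$ it is negative, because $X_4<0$. At $z=\frac12$ it is positive, because $X_4\ge c/4$ and hence $X_1X_4\gtrsim\epsilon^{-1/2}$. Fix a value of $z$ at which it vanishes.

Then $X_3\nabla\theta_i^{k+1}+X_1\nabla\theta_j^{k+1}=0$ at $De_{k+1}$, with $X_1,X_3>0$. The models are convex and equal at this point, so it solves (3). Furthermore $0<X_4=X_2X_3/X_1\lesssim\epsilon^{3/2}$, so $X_4=o(c)$ and
$$\alpha_{k+1}=-\tfrac12D(c+X_4)=-(\tfrac12+o(1))cD.$$

*Closing the induction.* The numbers $\ell t$, $\ell\eta$ and $\tau_kc$ are $\lesssim\epsilon^2$. Hence (14) preserves the first part of (16). The second part holds at $k+1$ because $Q_i,Q_j\ge c/2$. Finally, (17) gives
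$$\det B_{i_{k+1}}^{k+1}=\eta\delta_j\lesssim\epsilon^{25},\qquad\det B_{j_{k+1}}^{k+1}=a\delta_i\lesssim\epsilon^{12}.$$
For large $K$ these are at most $\epsilon_{k+1}^{22}$ and $\epsilon_{k+1}^{11}$, respectively. ∎

We next show that these vectors are the gradients of smooth convex functions.

**Lemma 4.2** For large $K$, there are functions $g_1,g_2$ of the form (11) with the following properties.

(i) Each $P_i$ is convex and $C^\infty$. The norm of $\nabla P_i(0)$, and the supremum norms of all derivatives of $P_i$ of orders $2,\dots,N$, are at most $1/N$.

(ii) Each $g_i$ is coercive, and $\nabla^2g_i(x)\succ0$ for $x\ne0$.

(iii) $\nabla g_i(x^k)=G_i^k$ and $M_k(g_i)=0$ for $i=1,2$ and all $k\ge K$.

(iv) If $\kappa=0$, then $g_{i_k}(x^k+s^k/\zeta)>g_{i_k}(x^k)$ for all $k\ge K$.

**Proof.** We construct $g_1$. The construction of $g_2$ is the same after exchanging the two coordinates and the two parities.

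Let $S_k$ be the segment $[x^k,x^{k+1}]$ and $\bar x^k$ its midpoint. Put $Y_k(g)=\nabla g(x^{k+1})-\nabla g(x^k)$. Integration by parts gives
$$M_k(g)=\int_{-1/2}^{1/2}z\,(s^k)^T\nabla^2g(\bar x^k+zs^k)\,s^k\,dz.$$
In particular, $M_k$ vanishes on quadratic functions. Fix an even $C^\infty$ function $\chi\ge0$ that is supported in $[-1,1]$, equals $1$ near $0$, and has integral $1$.

*A background function.* Let $E(x)=\varphi(\|x\|)$, where $\varphi(0)=\varphi'(0)=0$. Here $\varphi''$ is smooth and positive on $(0,\infty)$, equals $e^{-1/z}$ for $0<z\le1$, and is constant for $z\ge2$. Then $E$ is $C^\infty$ and grows quadratically. Its derivatives of each order $\ge2$ are bounded, and its Hessian is positive definite away from $0$. On $S_k$ we have $\|x\|\le Cr^k$, so
$$\|\nabla^2E(x)\|\le e^{-1/\|x\|}\lesssim\epsilon_k^{100}.$$

Let $W:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$ and satisfy
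$$W''(z)=\sum_{k\ge K}\epsilon_k^{1/2}\chi(z/\ell_{k+1}-2).$$
The series converges uniformly with all its derivatives. So $W$ is convex and $C^\infty$, and
$$W(z)\ge\epsilon_k^{1/2}\ell_{k+1}^2\quad\text{for }z\ge4\ell_{k+1}.\tag{18}$$
Put $H(x)=\frac\kappa2x_1^2+\epsilon_KE(x)+W(x_1)$.

*Ridge functions.* We add one function for each step,
$$\Psi_k(x)=\Phi_k\big(\nu_k^T(x-\bar x^k)\big),\qquad\Phi_k''(z)=\beta_k\,\chi(z/\omega_k)\,(1+\varsigma_kz/\omega_k),$$
where $\omega_k=\ell_{k+1}/10$ and $\Phi_k=0$ on $[\omega_k,\infty)$. The parameters will satisfy $\nu_k=(1,o(1))^T$, $\beta_k>0$ and $|\varsigma_k|\le1$, so $\Psi_k$ will be convex. If $\nu_k^Ts^k>0$, then
$$Y_k(\Psi_k)=\nu_k\int_{I_k}\Phi_k''(z)\,dz,\qquad M_k(\Psi_k)=\int_{I_k}z\,\Phi_k''(z)\,dz,\tag{19}$$
where $I_k=[-\frac12\nu_k^Ts^k,\frac12\nu_k^Ts^k]$.

Put $T_l=\ell_l/(1-r^2)$ for odd $l$ and $T_l=T_{l+1}$ for even $l$. The definition of $x^l$ shows that every vector $\nu=(1,o(1))^T$ satisfies
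$$\nu^Tx^l=-(1+o(1))T_l\qquad\text{for all }l\ge K.\tag{20}$$
Thus all segments lie in the half-plane $x_1<0$, where $W(x_1)=0$. The Hessian of $\Psi_k$ is supported in the strip $|\nu_k^T(x-\bar x^k)|\le\omega_k$. Since $T_l-T_{l+2}=\ell_l$ for odd $l$, relation (20) has three further consequences:

- For odd $k$, the segment $S_k$ crosses the whole strip, and no other segment meets it.
- For even $k$, only $S_{k-1}$, $S_k$ and $S_{k+1}$ can meet the strip.
- Each $\Psi_k$ vanishes near the origin.

We can therefore treat the even steps first, independently of one another, and then the odd steps.

*Even $k$.* Here $j_k=1$. The function $\frac\kappa2x_1^2$ has constant gradient on $S_k$, so $Y_k(H)$ and $M_k(H)$ are $\lesssim\epsilon_k^{100}$. The vector $Z_k=y_1^k-Y_k(H)$ therefore satisfies
$$Z_k^Te_k=(1+o(1))\ell_k\eta_k,\qquad Z_k^Te_{k+1}=(1+o(1))\ell_kv_k.$$
Since $\eta_k=o(v_k)$, we can write $Z_k=\pi_k\nu_k$ with $\pi_k\approx v_k$ and $\nu_k=(1,o(1))^T$. Then $\nu_k^Ts^k\approx\eta_k/v_k$, so
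$$\epsilon_k^8\lesssim\nu_k^Ts^k\lesssim\epsilon_k^7.$$
Hence $\chi(z/\omega_k)=1$ on $I_k$, and (19) becomes
$$Y_k(\Psi_k)=\beta_k(\nu_k^Ts^k)\nu_k,\qquad M_k(\Psi_k)=\frac{\beta_k\varsigma_k(\nu_k^Ts^k)^3}{12\,\omega_k}.$$
Choose $\beta_k$ and $\varsigma_k$ so that these equal $Z_k$ and $-M_k(H)$. Then $\epsilon_k^5\lesssim\beta_k\lesssim\epsilon_k^4$ and $\varsigma_k\lesssim\epsilon_k^{71}$.

*Odd $k$.* Here $i_k=1$. Put $\hat H=H+\sum_{l\text{ even}}\Psi_l$. On $S_k$, the Hessian of $\hat H-\frac\kappa2x_1^2$ is $\lesssim\epsilon_k^4$. Hence $M_k(\hat H)\lesssim\epsilon_k^4$, and the vector $Z_k=y_1^k-Y_k(\hat H)$ satisfies
$$[Z_k]_k=\ell_k(a_k-\kappa,\ t_k)$$
up to an error $\lesssim\epsilon_k^4$. By Lemma 4.1, $a_k-\kappa\approx\epsilon_k$ and $t_k\lesssim\epsilon_k^2$. So $Z_k=\pi_k\nu_k$ with $\pi_k\approx\epsilon_k$ and $\nu_k=(1,o(1))^T$. Now (19) becomes
$$Y_k(\Psi_k)=\beta_k\omega_k\nu_k,\qquad M_k(\Psi_k)=\beta_k\varsigma_k\omega_k^2\int z^2\chi(z)\,dz.$$
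Choose $\beta_k$ and $\varsigma_k$ so that these equal $Z_k$ and $-M_k(\hat H)$. Then $\beta_k\approx\epsilon_k$ and $\varsigma_k\lesssim\epsilon_k^3$.

*The objective.* Let $g_1$ be $H+\sum_{k\ge K}\Psi_k$ plus the linear function that makes $\nabla g_1(x^K)=G_1^K$. For each fixed $p\ge2$, the derivatives of $\Psi_k$ of order $p$ are bounded by $C_p\beta_k\omega_k^{2-p}\lesssim\epsilon_k$. Since each $\Psi_k$ vanishes near $0$, the series defines a convex $C^\infty$ function. The derivatives of orders $2,\dots,N$ of this series, of $W$ and of $\epsilon_KE$ are uniformly $o(1)$.

By construction, $Y_k(g_1)=y_1^k$ and $M_k(g_1)=0$ for all $k\ge K$, which proves (iii). Letting $k\to\infty$ through odd values in $[\nabla g_1(x^k)]_k=-(c_k,\bar p_k)$ gives
$$\nabla g_1(0)=(0,-1+o(1))^T.\tag{21}$$
This completes the proof of (i). The term $\epsilon_KE$ gives (ii).

Finally, let $\kappa=0$ and let $k$ be odd. By (20) and (12), the first coordinate of $x^k+s^k/\zeta$ is
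$$\ell_k\Big(\frac1\zeta-\frac1{1-r^2}+o(1)\Big)\ge4\ell_{k+1}.$$
Since $g_1(x)-W(x_1)$ is convex and $c_k\le2\epsilon_k$, inequality (18) gives
$$g_1(x^k+s^k/\zeta)-g_1(x^k)\ge-c_k\ell_k/\zeta+\epsilon_k^{1/2}\ell_{k+1}^2>0.$$
This is (iv). ∎

We can now prove the main result.

**Theorem 4.1** Let $\rho,\zeta,\sigma_2\in(0,1)$, $\sigma_1\in(0,\frac12]$ and $N\ge2$. Let $\kappa=0$, or let $\kappa=1$ and $\zeta\le\frac12$. Choose the BFGS, self-scaling or Huang update. Then there are objectives $g_1,g_2$ of the form (11), a starting point and a common positive definite initial matrix such that the following statements hold.

(i) The $g_i$ are coercive $C^\infty$ functions. Their Hessians are bounded, and positive definite at every $x\ne0$. The $P_i$ are convex, and $\nabla P_i(0)$ and all derivatives of $P_i$ of orders $2,\dots,N$ are bounded by $1/N$.

(ii) Algorithm 3.1 generates an infinite sequence that converges to the origin, and the origin is not Pareto stationary.

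(iii) Every step satisfies the strong Wolfe conditions (6). If $\kappa=0$, every step is exact.

**Proof.** Take the data of Lemmas 4.1 and 4.2 with $K$ large. For the Huang update use the BFGS data, since $M_k(g_i)=0$ makes the two updates coincide along the staircase.

If the algorithm has followed the staircase from $x^K$ to $x^k$, then $d^k=D_ke_k$ by Lemma 4.1. So we must show that Step 3 returns
$$\lambda_k=\ell_k/D_k=r^{k+4k^2},$$
which is a positive integer power of $\zeta$.

Along $S_k$, the derivative of $g_{i_k}$ in the direction $e_k$ rises from $-c_k$ to $-(c_k-\ell_ka_k)\le0$. That of $g_{j_k}$ is $-1+o(1)$ at both ends. Therefore
$$\mathcal D(x^k,e_k)=-c_k,\qquad\mathcal D(x^{k+1},e_k)=\begin{cases}0,&\kappa=0,\\-(r^2+o(1))c_k,&\kappa=1.\end{cases}$$
Since $M_k(g_1)=M_k(g_2)=0$, formula (5) shows that both objectives decrease by at least $c_k\ell_k/2$. Together with (12), this proves (6). It also proves (4) at $\lambda_k$, with strict inequality, because
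$$\rho\lambda_k\alpha_k=-(\rho/2+o(1))c_k\ell_k.$$
If $\kappa=0$, then $x^{k+1}$ minimizes $g_{i_k}$ on the search line, and $g_{i_k}$ has the smaller decrease there. Hence the step is exact.

Next we show that (4) fails at $\lambda_k/\zeta$. For $\kappa=0$ this is Lemma 4.2(iv). For $\kappa=1$, the second derivative of $g_{i_k}$ along $e_k$ is at least $1$. Since $\zeta\le\frac12$,
$$g_{i_k}(x^k+s^k/\zeta)-g_{i_k}(x^k)\ge\frac{\ell_k}\zeta(\ell_k-c_k)=-(r^2+o(1))\frac{c_k\ell_k}\zeta>\rho\frac{\lambda_k}\zeta\alpha_k,$$
where the last inequality uses (12). By convexity, the steps satisfying (4) form an interval containing $0$. So all larger trial steps are rejected too, and Step 3 returns $\lambda_k$.

By induction the algorithm follows the whole staircase, and $x^k\to0$. By (21) and its counterpart for $g_2$, both objectives have derivative $-1+o(1)$ at the origin in the direction $(1,1)^T$. Hence the origin is not Pareto stationary. ∎

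**Remark 4.1** (i) The algorithm is invariant under invertible linear changes of variables. So there is also a counterexample with $B_1^0=B_2^0=I$, written in different coordinates.

(ii) The failure extends to all $m\ge2$ and $n\ge2$. Repeat $g_2$, add $\frac12\sum_{l\ge3}x_l^2$ to every objective, and start in the plane with block diagonal matrices.

(iii) For $\kappa=1$, every sum $wg_1+(1-w)g_2$ with $0<w<1$ is strongly convex. Scalar BFGS with a Wolfe line search thus solves every such scalarization from every starting point, while the multiobjective method fails.

(iv) The example also limits what can be proved in the strongly convex setting of [16]. Add $\frac\mu2\|x\|^2$ to both objectives. All Armijo comparisons above are strict, and the solution of (3) depends continuously on its data. So any fixed number of iterates tend to the staircase as $\mu\to0$. Hence the number of iterations needed to make $u$ small has no bound in terms of $L$, $R$, $u_0$ and the initial matrices alone. For one objective with a Wolfe line search, such a bound exists [3].

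## 5 Convergence analysis

In this section Condition 2.1 holds and the sequence $\{x^k\}$ is infinite. Whenever $u_k\to0$, every accumulation point is weakly Pareto optimal, by lower semicontinuity of $u$. We begin with the unmodified method.

**Theorem 5.1** Consider Algorithm 3.1 with the BFGS update. Suppose that all updates are defined, that is, $(s^k)^Ty_i^k>0$ for all $i$ and $k$. This is automatic when the $g_i$ are strictly convex.

(i) If at least one $g_i$ is strongly convex, then $u_k=O(k^{-1/2})$.

(ii) If all $g_i$ are quadratic, then $u_k=O(1/k)$.

**Proof.** By Lemma 2.1,
$$\operatorname{tr}B_i^k+\sum_{l<k}\frac{\|B_i^ld^l\|^2}{(d^l)^TB_i^ld^l}\le\operatorname{tr}B_i^0+kL.$$
Hence $\bar b_k$ is bounded and $\det B_i^k=O(k^n)$.

(i) Let $g_1$ be $\mu$-strongly convex, and put $q_l=(d^l)^TB_1^ld^l/\|d^l\|^2$. Then $q_l\le b_l$ and $\det B_1^{l+1}\ge(\mu/q_l)\det B_1^l$. So the geometric means $(\prod_{l<k}q_l)^{1/k}$ are bounded away from zero.

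We claim that there is $c>0$ such that, for all $l$,
$$f_1(x^l)-f_1(x^{l+1})\ge c\min\{1,q_l\}\,|\alpha_l|.\tag{22}$$
If $\lambda_l\ge\min\{1,q_l/(2L)\}$, this follows from (4). Otherwise $\lambda_l<1$, so some objective rejected the step $\lambda_l/\zeta$. By (7), this forces
$$\lambda_l\|d^l\|^2\ge2\zeta(1-\rho)|\alpha_l|/L.$$
Applying (7) to $f_1$ and using $\lambda_l<q_l/(2L)$, we get
$$f_1(x^l)-f_1(x^{l+1})\ge\frac{\lambda_l}2(q_l-L\lambda_l)\|d^l\|^2\ge\frac{\zeta(1-\rho)}{2L}q_l|\alpha_l|.$$
This proves (22).

Since $\min\{1,q_l\}\ge q_l/(1+b_l)$, summing (22) and using Lemma 3.1 gives
$$f_1(x^0)-\min_\Omega f_1\ge c\,u_k^2\sum_{l<k}\frac{q_l}{(1+b_l)(2u_0+8R^2b_l)}.$$
The geometric mean of the numbers $1+b_l$ is at most $1+\bar b_k$. So by (10) the sum is at least a positive multiple of $k$, which proves (i).

(ii) Put $A_i=\nabla^2g_i$, and choose $c\in(0,1]$ with $B_i^0\succeq cA_i$ for all $i$. If $B\succeq cA$ and $y=As$, the BFGS update satisfies
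$$z^TB^+z=\min_t\,(z-ts)^TB(z-ts)+\frac{(z^TAs)^2}{s^TAs}\ge c\,z^TAz.$$
Thus $B_i^k\succeq cA_i$ for all $k$. By (7), every $\lambda\le c$ satisfies (4), so $\lambda_k\ge c\zeta$. Lemma 3.2 completes the proof. ∎

Algorithm 3.2 needs neither of these hypotheses.

**Theorem 5.2** Algorithm 3.2 is well defined. There is $k_0$, depending only on $m$, $n$, $L$ and the initial matrices, for which the following statements hold.

(i) For $k\ge k_0$,
$$u_k\le\frac{16\,(u_0+16m^2LR^2)}{\rho\zeta k}.$$

(ii) If every $g_i$ is $\mu$-strongly convex, then for $k\ge k_0$,
$$u_k\le u_0\exp\Big(-\frac{\rho\zeta\mu k}{40m^2L}\Big).$$
Moreover, $x^k$ converges R-linearly to a Pareto optimal point $x^*$.

(iii) If, in addition, the $g_i$ have locally Lipschitz Hessians, then $\lambda_k=1$ and $\tilde y_i^k=y_i^k$ for all large $k$. The method then coincides with Algorithm 3.1 with the BFGS update, and $x^k\to x^*$ Q-superlinearly.

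**Proof.** We omit the indices $i,k$ where no confusion can arise. The definition of $\tilde y$, Lemma 2.1(ii) and the convexity of $y\mapsto\|y\|^2/s^Ty$ give
$$s^T\tilde y\ge\max\{s^Ty,\ \vartheta s^TBs\}>0,\qquad\frac{\|\tilde y\|^2}{s^T\tilde y}\le L+\vartheta\frac{\|Bs\|^2}{s^TBs}.\tag{23}$$
This includes the case $s^Ty=0$, in which $y=0$. So the matrices stay positive definite, and the trace formula gives
$$\operatorname{tr}B_i^k\le\operatorname{tr}B_i^0+kL,\qquad\bar b_k\le2m\Big(mL+\frac1k\sum_i\operatorname{tr}B_i^0\Big).\tag{24}$$

If $\lambda_k<1$, some objective $j$ rejected the step $\bar\lambda_k=\lambda_k/\zeta$. By convexity and (7),
$$s^Ty_j\ge\Delta_j(s)>(1-\rho)\bar\lambda_k|\alpha_k|+\frac{s^TB_js}{2\bar\lambda_k}.\tag{25}$$
So $\det B_j$ is multiplied by at least $\zeta/(2\lambda_k)$. By (23), every determinant is multiplied by at least $\vartheta$, and $\vartheta^m\ge\frac12$. Whether or not $\lambda_k=1$, it follows that
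$$\prod_i\frac{\det B_i^{k+1}}{\det B_i^k}\ge\frac\zeta{4\lambda_k}.$$
By (24), the determinants grow at most polynomially. So there is $k_0$ as in the statement such that $\Lambda_k\ge\zeta/8$ and $\bar b_k\le4m^2L$ for $k\ge k_0$. Lemma 3.2 now gives the bounds in (i) and (ii).

In case (ii), let $l>k$. Since $F(x^l)\le F(x^k)$, using $z=(x^k+x^l)/2$ in the definition of $u(x^k)$ gives $\frac\mu8\|x^k-x^l\|^2\le u_k$. Hence $x^k$ converges R-linearly to a point $x^*$ with $u(x^*)=0$. This point is Pareto optimal by strict convexity.

For (iii) we use the potential $\psi(B)=\operatorname{tr}B-\ln\det B\ge n$ of Byrd and Nocedal [1]. Fix $i$, and choose coordinates in which $\nabla^2g_i(x^*)=I$. On the half-space $s^Ty>0$ define the convex function
$$\Gamma(y)=\frac{\|y\|^2}{s^Ty}-\ln\frac{s^Ty}{\|s\|^2}-1.$$
If $y=as+y_\perp$ with $y_\perp\perp s$, then
$$\Gamma(y)=(a-1-\ln a)+\frac{\|y_\perp\|^2}{a\|s\|^2}\ge0.$$
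By (ii), the numbers $\|y^k-s^k\|/\|s^k\|$ tend to zero R-linearly. So the numbers $\Gamma(y^k)$ are summable. Lemma 2.1 and the convexity of $\Gamma$ give
$$\psi(B^{k+1})-\psi(B^k)=\Gamma(\tilde y^k)-\Gamma(B^ks^k)\le\Gamma(y^k)-(1-\vartheta)\Gamma(B^ks^k).$$
Therefore $\Gamma(B^ks^k)\to0$. In the original coordinates, for every $i$ and as $k\to\infty$,
$$B_i^ks^k=\nabla^2g_i(x^*)s^k+o(\|s^k\|)=y_i^k+o(\|s^k\|).\tag{26}$$
In particular, the damping is eventually inactive.

If $\lambda_k<1$, then (25) and Lemma 3.1(i) give
$$\Delta_j(s)>\tfrac{1-\rho}2\min_is^TB_is+\tfrac12s^TB_js.$$
For large $k$ this contradicts (26), because $\Delta_j(s)=\frac12s^T\nabla^2g_j(x^*)s+o(\|s\|^2)$. Hence eventually $\lambda_k=1$ and $s^k=d^k$.

For such $k$, relation (8) shows that $\sum_iw_i(y_i^k-B_i^ks^k)\in\partial f_w(x^{k+1})$. Since $f_w$ is $\mu$-strongly convex and $f_w(x^*)\le f_w(x^{k+1})$,
$$\|x^{k+1}-x^*\|\le\frac2\mu\max_i\|y_i^k-B_i^ks^k\|=o(\|x^{k+1}-x^k\|).$$
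This implies Q-superlinear convergence. ∎

**Remark 5.1** The rates in (i) and (ii) have the same order in $k$ as those of the multiobjective proximal gradient method [23]. The proof of (iii) follows the standard pattern, used for multiobjective methods in [7, 20, 21]. Its role here is to show that the modification costs nothing near a regular solution.

## 6 Conclusion

Powell's theorem does not extend from one objective to two. The BFGS, self-scaling BFGS and Huang BFGS methods can converge to a nonstationary point of a smooth, strictly convex problem in the plane, and an exact line search does not prevent this. For the BFGS update, convergence on (CMOP) is restored by one strongly convex smooth part, or by the damped update of Algorithm 3.2.

Our example uses specially chosen initial data, and its objectives are not real analytic. We have not determined whether failure can occur from a set of initial data of positive measure, or for analytic convex objectives.
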